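\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rk}{R^{\mathrm{kn}}_n}
\newcommand{\Ru}{R^{\mathrm{un}}_n}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Optimality of Second-Order Bounds for Convex Classes\\ via Change of Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider regression with a $[0,1]$-valued function class under the mean absolute error.
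\citet{li25second} obtained a bound that scales with the average conditional variance and needs no knowledge of the variances, and they described this adaptivity as a free lunch.
We ask whether it is free for each individual class.
That is, we compare a learner who is told the variances with one who is not, each facing its worst noise of average variance $v$.
Suppose the class has $L_1$ entropy of order $\eps^{-p}$ under the input distribution.
If the class is convex and $p<2$, we show that both learners have the rate $(v/n)^{1/(2+p)}$.
If $p>2$, or if the class is not convex, knowing the variances can help by a power of $n$.
These results hold for real labels whenever the variance term leads the bound, and for labels in $[0,1]$ in a low-variance range.
Our main tool extends Lewis's change of density from subspaces to convex sets: for $p<2$, a reweighting of the inputs makes the $L_2$ entropy of a convex class as small as its $L_1$ entropy, with no logarithmic loss.
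\end{abstract}

\section{Introduction}

We consider regression with a class $\cF$ of $[0,1]$-valued functions.
The learner observes $n$ i.i.d.\ pairs $(x_t,y_t)$ whose conditional mean $f^*$ belongs to $\cF$, and it is scored by the mean absolute error $\EE_x|\hat f(x)-f^*(x)|$.
The conditional variance $\sigma_x^2$ of the label may change arbitrarily with $x$.
This happens, for example, when a label is a return in reinforcement learning or an average over a varying number of human ratings.

How small can the error be?
For a finite class and labels in $[0,1]$, \citet{li25second} showed that the minimizer of their betting loss satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:betting}
 \EE_x|\hat f(x)-f^*(x)|\lesssim\sqrt{\frac{\EE_x[\sigma_x^2]\ln(|\cF|n/\delta)}{n}}+\frac{\ln(|\cF|n/\delta)}{n}.
\end{equation}
Covering arguments extend such second-order bounds to infinite classes.
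Since the estimator neither receives nor models the variances, Li and Jun regard the adaptation as a statistical free lunch.

Their evidence that \eqref{eq:betting} is tight comes from a linear class with Gaussian noise.
This shows that \emph{some} class is as hard as the bound says.
It leaves open whether, on the class that we actually use, a learner who knows the variances could guarantee much more.
We therefore ask:
\begin{center}
\textit{For which function classes is adapting to the variance a free lunch?}
\end{center}

We answer this question in terms of the $L_1$ entropy exponent $p$ of the class.
For convex classes the threshold is $p=2$.
Below it, the second-order bound is optimal for every convex class and every input distribution, even against a learner who knows the variances (Theorem~\ref{thm:free}).
Above it, some convex classes make ignorance of the variances cost a power of $n$, and without convexity this happens for every $p$ (Theorem~\ref{thm:notfree}).

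The difficulty lies in the positive result.
Second-order upper bounds are driven by $L_1$ entropy.
Lower bounds with known variances are driven by a weighted $L_2$ entropy, and the unweighted $L_2$ entropy can have exponent as large as $2p$.
We must therefore find, for an arbitrary convex class, a placement of the noise that makes the two entropies agree.
Theorem~\ref{thm:density} does so by putting the variance where least squares spends its degrees of freedom.
Related work is discussed in Section~\ref{sec:related}.

\section{Preliminaries}

\textbf{Notations.}
We write $f_x:=f(x)$, $\mu$ for the input distribution, and $\|\cdot\|_r$ for the norm of $L_r(\mu)$.
A \emph{density} is a function $w>0$ with $\EE_x w_x=1$.
We set
\[
 \|f\|_{2,w}:=\big(\EE_x[f_x^2/w_x]\big)^{1/2},
\]
so that $\|f\|_1\le\|f\|_{2,w}$ by Cauchy--Schwarz.
Let $N(\eps,\cF,\|\cdot\|)$ be the least number of closed $\eps$-balls centered in $\cF$ that cover $\cF$, and let $H_r(\eps):=\ln N(\eps,\cF,\|\cdot\|_r)$.
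Constants hidden in $\lesssim$ and $\asymp$ may depend on $(\cF,\mu)$ but not on $n$ or $v$, and $n$ is assumed to exceed such a constant.
The symbol $C_p$ denotes a constant that depends only on $p$ and may change between lines.

\textbf{Regression with known and unknown variances.}
The label set $\cY$ is either $[0,1]$ or $\RR$.
Except in Theorem~\ref{thm:density}, we take $\cF\subset\{\cX\to[\frac14,\frac34]\}$, because a label in $[0,1]$ whose mean is near an endpoint is forced to have small variance.
We say that $\cF$ has \emph{entropy exponent} $p>0$ if, for some $a,A>0$,
\[
 a\eps^{-p}\le H_1(\eps)\le A\eps^{-p}\qquad\text{for all sufficiently small }\eps.
\]
After enlarging $A$, the upper bound holds for all $\eps>0$.

For $s:\cX\to[0,\infty)$, let $\cP(s)$ consist of the distributions on $\cX\times\cY$ with marginal $\mu$, conditional mean $f^*\in\cF$, and $\sigma_x^2\le s_x$.
For a family $\cP$, let $R_n(\cP)$ be the infimum of all $r$ such that some estimator, proper or not, has $\|\hat f-f^*\|_1\le r$ with probability at least $2/3$ under every member of $\cP$.
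The two risks that we compare are
\[
 \Rk(v):=\sup_{\EE_x s_x\le v}R_n(\cP(s)),\qquad
 \Ru(v):=R_n\Big(\bigcup_{\EE_x s_x\le v}\cP(s)\Big).
\]
Both learners know $\cF$, $\mu$ and $v$, but only the first is told $s$.
Clearly $\Rk(v)\le\Ru(v)$.
Adaptation is \emph{free} when the reverse inequality holds up to a constant.

Replacing $\ln|\cF|$ by $\eps^{-p}$ in the variance term of \eqref{eq:betting} and equating that term with $\eps$ suggests the rate $\eps_n(v)$ below.
The variance term leads when $v\ge\eps_n(v)$, or equivalently $v\ge v_n$, where
\[
 \eps_n(v):=(v/n)^{1/(2+p)},\qquad v_n:=n^{-1/(1+p)}.
\]
Our first result shows that this is nearly the right rate when the variances are unknown.

\begin{theorem}\label{thm:unknown}
Let $\cF$ have entropy exponent $p$ and let $v\in[v_n,1]$.
Then $\Ru(v)\lesssim\eps_n(v)$.
Moreover, $\Ru(v)\gtrsim\eps_n(v)/\ln n$ if $\cY=\RR$, or if $\cY=[0,1]$ and $v=v_n$.
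\end{theorem}

The upper bound is a median-of-means version of the sign tests of \citet{baraud25estimating} and \citet{li26sign}, and we claim no novelty for it.
The lower bound hides $f^*$ in rare jumps of the label.
The variance of these jumps depends on $f^*$, so the argument says nothing about a learner who is told the variances.
Our objective is to determine when $\Rk(v)$ is also of order $\eps_n(v)$.

\section{Optimality via Change of Density}

Under Gaussian noise of known variance $vw_x$, the divergence between two candidates $f$ and $g$ is $\|f-g\|_{2,w}^2/(2v)$ per sample.
A hard instance thus needs a density $w$ under which $\cF$ is small in $\|\cdot\|_{2,w}$.
No density can make it smaller than it is in $L_1$.
The following theorem shows that this limit is attained.

\begin{theorem}[Change of density]\label{thm:density}
Let $0<p<2$, and let $\cF\subset\{\cX\to[0,1]\}$ be convex with $H_1(t)\le At^{-p}$ for all $t>0$.
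For every $\eps>0$ there is a density $w\ge\frac12$ such that
\[
 \ln N(\eps,\cF,\|\cdot\|_{2,w})\le C_pA\eps^{-p}.
\]
\end{theorem}

The statement is false at $p=2$ (Example~\ref{ex:bv}).
The proof has three steps.
\begin{itemize}
\item We run weighted least squares over $\cF-\cF$ on pure noise with variance profile $w$, and let $T$ be the expected Jacobian of the fit.
Its trace $D$ is the number of degrees of freedom.
A fixed point gives a profile $w$ that dominates the diagonal of $T/(2D)$.
For a subspace, $T$ is the hat matrix and this is a relaxed form of the equation defining $\ell_1$ Lewis weights.
\item By convexity, the Gaussian vector with covariance $T^2$ lies close to a moderate dilate of the class.
\item By the condition on the diagonal, this Gaussian vector puts little mass on any small $L_1$ ball.
Hence the $L_1$ entropy bounds $D$, which in turn bounds the weighted $L_2$ entropy.
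\end{itemize}
Combining Theorem~\ref{thm:density} with Fano's inequality gives our main statistical result.

\begin{theorem}[Free lunch]\label{thm:free}
Let $\cF$ be convex with entropy exponent $p<2$.
Then
\[
 \Rk(v)\asymp\Ru(v)\asymp(v/n)^{1/(2+p)}
\]
in each of the following cases:
\begin{enumerate}
\item $\cY=\RR$ and $v_n\le v\le1$;
\item $\cY=[0,1]$ and $v_n\le v\le n^{-\frac{2(q-p)}{p(2+q)}}$, where $q\in[p,2p]$ is any exponent with $H_2(\eps)\lesssim\eps^{-q}$.
\end{enumerate}
\end{theorem}

The choice $q=2p$ is always available, since $\|f-g\|_2^2\le\|f-g\|_1$, and it gives $v=v_n$.
Any smaller $q$ gives a polynomially wide range.
The lower bound uses only benign noise: Gaussian noise of known variance in the first case, and averages of a known number of binary ratings in the second.

The theorem assumes nothing about $\mu$ or about the structure of $\cF$ beyond convexity and entropy.
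It does need heteroscedastic noise.
Example~\ref{ex:cube} gives a convex class whose rate is $n^{-1/2}$ when the variance is bounded at every input, but $n^{-1/(2+p)}$ when it is bounded only on average.
The same example shows that some upper limit on $v$ is necessary in the second case.

Next, we show that neither convexity nor the restriction on $p$ can be dropped.

\begin{theorem}[No free lunch]\label{thm:notfree}
For every $p>2$ there is a convex class, and for every $p>0$ there is a nonconvex class, that has entropy exponent $p$ under a suitable $\mu$ and satisfies the following.
For some $\kappa>0$, both label sets, and all $v\in[v_n,1]$,
\[
 \Rk(v)\lesssim\eps_n(v)^{1+\kappa}.
\]
Consequently, for some $\kappa'>0$ we have $\Ru(v)\gtrsim n^{\kappa'}\Rk(v)$.
This holds for all $v\in[v_n,1]$ if $\cY=\RR$, and for all $v\in[v_n,n^{\kappa'}v_n]$ if $\cY=[0,1]$.
\end{theorem}

The convex class is an $\ell_1$-constrained linear model with independent features.
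Each feature carries a sparse \emph{tag} that is negligible in $L_1$ but large in $L_2$.
A fixed variance profile can obscure only polynomially many of the exponentially many tags, so a learner who knows the profile can read off the coefficients.
An unknown profile can be chosen to obscure the tag of the true feature.

\section{Related Work}\label{sec:related}

\textbf{Second-order bounds for regression.}
The bound \eqref{eq:betting} is due to \citet{li25second}.
\citet{baraud25estimating} bound the $L_1$ risk of a min--max sign-test estimator under heteroscedastic, heavy-tailed errors in fixed design.
\citet{li26sign} analyze that estimator in random design, under misspecification and beyond finite classes.
To our knowledge, no lower bound for these guarantees was available for general convex classes, nor a separation between known and unknown variances for this risk.

\textbf{Regression with heteroscedastic noise.}
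Other recent work differs from ours as follows.
\begin{itemize}
\item \textbf{Specific classes}: \citet{compton26algorithms} study linear regression with unknown variances and symmetric unimodal noise. \citet{baraud26isotonic} studies least squares under shape constraints.
\item \textbf{General classes}: \citet{li26minimaxity} show that an entropy characterization of the minimax rate, valid under a conditional variance bound, can fail under an unconditional one. Theorem~\ref{thm:free} gives a characterization under the unconditional bound for the $L_1$ error.
\item \textbf{Bandits}: \citet{jia24how} and \citet{pacchiano25second} consider both revealed and unrevealed variances, with regret governed by the eluder dimension.
\end{itemize}

\textbf{Entropy and minimax rates.}
The classical theory \citep{birge83approximation,yang99information} determines rates when the loss is comparable to a divergence of the model, and our use of Fano's inequality follows it.
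In our setting that comparison is what has to be established.
Upper bounds from $L_1$ entropy go back to \citet{yatracos85rates} in density estimation.

\textbf{Change of density.}
\citet{lewis78finite} constructed a density adapted to a finite-dimensional subspace of $L_r$, and \citet{bourgain89approximation} derived entropy estimates from it.
The factorization theorem of \citet{maurey74theoremes} gives densities under which a set is bounded in $L_2$.
Theorem~\ref{thm:density} applies to infinite-dimensional convex sets and preserves the order of the entropy.
We are not aware of an earlier result of this form.
Its proof borrows three ideas: degrees of freedom as the expected divergence of a fit \citep{stein81estimation}, the linearization by noise operators behind Pisier's $K$-convexity estimate \citep{pisier89volume}, and the use of the Brascamp--Lieb inequality to bound volumes of sections \citep{ball89volumes}.

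\section{Conclusion}

We have shown that the $L_1$ entropy of a convex class determines its second-order rate when the entropy exponent is below two, whether or not the variances are known.
Beyond that threshold, or without convexity, knowledge of the variances can be worth a power of the sample size.

Three cases remain open.
At $p=2$ the change of density fails, but we do not know whether adaptation is free.
For labels in $[0,1]$ and $v$ above the range in Theorem~\ref{thm:free}, the $L_1$ entropy alone does not give the rate, and we do not compare the two risks in general.
Finally, we do not treat $v<v_n$, where the second term of \eqref{eq:betting} leads.

\clearpage
\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:unknown}}

Throughout this section, $\eps:=\eps_n(v)$ and $d:=\eps^{-p}=n\eps^2/v$.
Since $v\in[v_n,1]$, we have $v_n\le\eps\le v$ and $d/n\le\eps\le n^{-1/(2+p)}$.

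We use the standard median-of-means bound, which follows from the inequalities of Chebyshev and Hoeffding.
Given $m$ i.i.d.\ variables of variance at most $\tau^2$ and a level $L\in[1,m/9]$, the median of $\lceil8L\rceil$ block means is within $9\tau\sqrt{L/m}$ of the mean with probability at least $1-e^{-L}$.

\begin{lemma}\label{lem:upper}
There is an estimator $\tilde f\in\cF$, using only the first $\lfloor n/2\rfloor$ samples, such that $\|\tilde f-f^*\|_1\lesssim\eps$ with probability at least $0.95$ whenever $\EE_x\sigma_x^2\le v$.
\end{lemma}
\begin{proof}
Let $G\subset\cF$ be an $\eps$-net in $L_1$ with $\ln|G|\le Ad$.
For $g,h\in G$, the variable $(y-g_x)\sign(h_x-g_x)$ has mean $m(g,h):=\EE_x[(f^*_x-g_x)\sign(h_x-g_x)]$ and second moment at most $v+\|f^*-g\|_1$.
Let $\hat m(g,h)$ be its median-of-means estimate at level $L=2Ad+3$.
With probability at least $1-e^{-3}$, all pairs satisfy
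\[
 |\hat m(g,h)-m(g,h)|\lesssim\sqrt{(v+\|f^*-g\|_1)d/n}\le\eps+\sqrt{\eps\|f^*-g\|_1}.
\]
Let $\tilde f$ minimize $\max_{h\in G}\hat m(g,h)$ over $g\in G$, and put $r:=\|\tilde f-f^*\|_1$.
Pick $g_0\in G$ within $\eps$ of $f^*$.
Since $m(g_0,h)\le\eps$ for all $h$, we have $\hat m(\tilde f,g_0)\le\max_h\hat m(g_0,h)\lesssim\eps$.
On the other hand, $m(\tilde f,g_0)\ge\|g_0-\tilde f\|_1-\eps\ge r-2\eps$.
Thus $r\lesssim\eps+\sqrt{\eps r}$, which gives $r\lesssim\eps$.
\end{proof}

\begin{lemma}\label{lem:fano}
Let $C_0\ge1$ and let $\eta$ be sufficiently small.
Suppose $\cF$ is a union of at most $\exp(C_0\eta^{-p})$ cells.
Suppose that for each cell $S$ there are a distribution $Q$ and distributions $P_g\in\cP$, $g\in S$, such that $P_g$ has conditional mean $g$ and $n\KL(P_g\|Q)\le C_0\eta^{-p}$.
Then $R_n(\cP)\ge c\eta$, where $c>0$ depends only on $C_0,a,p$.
\end{lemma}
\begin{proof}
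A maximal subset of $\cF$ with pairwise $L_1$ distances above $2c\eta$ is a $2c\eta$-net.
Its log-cardinality is therefore at least $a(2c\eta)^{-p}\ge5C_0\eta^{-p}$ for small $c$.
Some cell contains a part $G$ of it with $\ln|G|\ge4C_0\eta^{-p}$.
An estimate with error at most $c\eta$ identifies a member of $G$.
By Fano's inequality, for uniform $g\in G$ identification fails with probability at least $1-(C_0\eta^{-p}+\ln2)/\ln|G|\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
The upper bound is Lemma~\ref{lem:upper}.
For the lower bound, put $\eta:=\eps/\ln n$ and $\lambda:=v/\eps\ge1$.
Take as cells the balls of a minimal $\eta$-cover in $L_1$.
Consider a cell with center $h$ and a member $g$, and let $\Delta:=g-h$.
Under $P_g$, given $x$, let
\[
 y=\begin{cases}
 h_x+\lambda(1-h_x)&\text{with probability }\pi_+:=\max\{\Delta_x,0\}/(\lambda(1-h_x)),\\
 h_x-\lambda h_x&\text{with probability }\pi_-:=\max\{-\Delta_x,0\}/(\lambda h_x),\\
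 h_x&\text{otherwise.}
 \end{cases}
\]
The conditional mean is $g_x$ and $\sigma_x^2\le\lambda|\Delta_x|$, so $\EE_x\sigma_x^2\le\lambda\eta\le v$.
If $v=v_n$, then $\lambda=1$ and $y\in[0,1]$.

Let $Q$ give each of the two jumps probability $\eta/\lambda$.
Since $\pi_++\pi_-\le4|\Delta_x|/\lambda\le2/\lambda$,
\[
 \KL(P_g\|Q)\le\frac{4\|\Delta\|_1}{\lambda}\ln\frac2\eta+\ln\frac1{1-2\eta/\lambda}\lesssim\frac{\eta\ln n}{\lambda}=\frac{\eps^2}{v}.
\]
Hence $n\KL(P_g\|Q)\lesssim d\le\eta^{-p}$, and Lemma~\ref{lem:fano} gives $\Ru(v)\gtrsim\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:density}}

We first work in $\RR^m$ with the Euclidean norm $|\cdot|$.
Fix a probability vector $\omega$ with positive entries, and put $\|u\|:=\sum_i\sqrt{\omega_i}\,|u_i|$, so that $\|u\|\le|u|$.
Let $K\ne\{0\}$ be compact, convex and symmetric, and let $\Pi$ be the Euclidean projection onto $K$.
With $\xi\sim\mathcal N(0,I_m)$, define
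\[
 T:=\EE[\Pi(\xi)\xi^\top],\qquad D:=\tr T=\EE\langle\Pi(\xi),\xi\rangle.
\]

\begin{lemma}\label{lem:basic}
We have:
\begin{enumerate}
\item $T$ is symmetric and $0\preceq T\preceq I$.
\item $0<\EE|\Pi(\xi)|^2\le D$.
\item $\EE\sup_{u\in K,\,|u|\le R}\langle u,\xi\rangle\le D+R^2/2$ for every $R>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\psi(z):=\max_{u\in K}\{\langle u,z\rangle-|u|^2/2\}$ is convex.
Its maximizer and its gradient both equal $\Pi(z)$, which is $1$-Lipschitz in $z$.
Gaussian integration by parts gives $T=\EE\nabla^2\psi(\xi)$, proving the first item.
Since $0\in K$, we have $\langle z-\Pi(z),\Pi(z)\rangle\ge0$.
Since $K\neq\{0\}$, the map $\Pi$ is nonzero on an open set.
These facts give the second item.
The third follows from $\langle u,\xi\rangle\le\psi(\xi)+|u|^2/2$ and $\EE\psi(\xi)\le D$.
\end{proof}

\begin{lemma}\label{lem:linearize}
For each integer $\ell\ge1$ there is $b\ge1$, depending only on $\ell$, with the following property.
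For every $\rho\in(0,1]$ there is a random vector $U\in(b/\rho)K$ such that $\EE|U-T\xi|^2\le b^2\rho^{2\ell}D$.
\end{lemma}
\begin{proof}
Write the Hermite expansion $\Pi(\xi)=\sum_{l\ge1}u_l(\xi)$, where $u_l$ has degree $l$.
There is no constant term because $\Pi$ is odd, and $u_1(\xi)=T\xi$.
Let $\xi'$ be an independent copy of $\xi$.
For $r\in[0,1]$, Mehler's formula gives
\[
 \Pi_r:=\EE\big[\Pi(r\xi+\sqrt{1-r^2}\,\xi')\,\big|\,\xi\big]=\sum_{l\ge1}r^lu_l(\xi),
\]
and $\Pi_r\in K$ by convexity.

Solve the Vandermonde system $\sum_{i=1}^\ell b_i(i/\ell)^l=\mathbf 1\{l=1\}$ for $1\le l\le\ell$, and put $b:=\sum_i|b_i|\ge1$.
Then $U:=\rho^{-1}\sum_ib_i\Pi_{\rho i/\ell}$ lies in $(b/\rho)K$.
The difference $U-T\xi$ contains only the terms $u_l$ with $l>\ell$, each with a coefficient of absolute value at most $b\rho^{l-1}\le b\rho^\ell$.
Orthogonality and Lemma~\ref{lem:basic} complete the proof.
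\end{proof}

The next lemma uses the geometric Brascamp--Lieb inequality \citep{ball89volumes}.
It states that if unit vectors $\theta_i$ in a Euclidean space $E$ and weights $c_i>0$ satisfy $\sum_ic_i\theta_i\theta_i^\top=I_E$, then all integrable $\varphi_i\ge0$ satisfy
\[
 \int_E\prod_i\varphi_i(\langle u,\theta_i\rangle)^{c_i}\,du\le\prod_i\Big(\int_\RR\varphi_i\Big)^{c_i}.
\]

\begin{lemma}\label{lem:smallball}
Suppose $T_{ii}\le2D\omega_i$ for all $i$.
Then there are integers $j\ge1$ and $k\ge2^jD/(4j^2)$ such that, with $t:=\sqrt{2^{-j}D}/(120j^2)$,
\[
 \PP(\|T\xi-z\|\le t)\le e^{-2k}\qquad\text{for all }z\in\RR^m.
\]
\end{lemma}
\begin{proof}
Let $k_j$ count the eigenvalues of $T$ in $(2^{-j},2^{-j+1}]$.
We have $D\le2\sum_{j\ge1}2^{-j}k_j$ and $\sum_j1/(2j^2)<1$, so some $j$ has $2^{-j}k_j\ge D/(4j^2)$.
Fix this $j$, and put $\lambda:=2^{-j}$ and $k:=k_j$.
Let $E$ be the span of the corresponding eigenvectors and $P$ the orthogonal projection onto $E$.

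Since $P\preceq T/\lambda$, the numbers $c_i:=P_{ii}$ satisfy $\nu\sqrt{c_i}\le\sqrt{\omega_i}$, where $\nu:=\sqrt{\lambda/(2D)}$.
For $c_i>0$, put $\theta_i:=Pe_i/\sqrt{c_i}$.
These are unit vectors with $\sum_ic_i\theta_i\theta_i^\top=I_E$ and $\sum_ic_i=k$.
For $u\in E$ and any $z\in\RR^m$,
\[
 \|u-z\|\ge\nu\sum_{i:c_i>0}\sqrt{c_i}\,|u_i-z_i|
 =\nu\sum_{i:c_i>0}c_i\Big|\langle u,\theta_i\rangle-\frac{z_i}{\sqrt{c_i}}\Big|.
\]
Apply Brascamp--Lieb with $\varphi_i(r)=\exp(-\frac{k\nu}{t}|r-z_i/\sqrt{c_i}|)$ to obtain
\[
 \mathrm{vol}_E\{u\in E:\|u-z\|\le t\}\le e^k\int_Ee^{-k\|u-z\|/t}\,du\le\Big(\frac{2et}{k\nu}\Big)^k.
\]
The vector $TP\xi$ has density at most $(\sqrt{2\pi}\lambda)^{-k}$ on $E$ and is independent of $T(I-P)\xi$.
Conditioning on the latter, we get
\[
 \PP(\|T\xi-z\|\le t)\le\Big(\frac{2et}{\sqrt{2\pi}\,\lambda k\nu}\Big)^k.
\]
Finally, $\lambda k\nu\ge\sqrt{\lambda D}/(4\sqrt2j^2)\ge21t$, and $2e/(21\sqrt{2\pi})<e^{-2}$.
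\end{proof}

\begin{lemma}\label{lem:df}
Suppose $T_{ii}\le2D\omega_i$ for all $i$, and $\ln N(r,K,\|\cdot\|)\le Br^{-p}$ for all $r>0$, where $0<p<2$.
Then $D^{1+p/2}\le C_pB$.
\end{lemma}
\begin{proof}
Fix an integer $\ell$ with $p':=p(1+1/\ell)<2$, and let $b$ be as in Lemma~\ref{lem:linearize}.
Take $j,k,t$ from Lemma~\ref{lem:smallball}, and put $\lambda:=2^{-j}$.
Apply Lemma~\ref{lem:linearize} with
\[
 \rho:=\Big(\frac{\sqrt\lambda}{480\,bj^2}\Big)^{1/\ell},\qquad\text{so that}\qquad b\rho^\ell\sqrt D=t/4.
\]
By Markov's inequality, $\|U-T\xi\|\le|U-T\xi|\le t/2$ with probability at least $3/4$.
The set $(b/\rho)K$ is covered by at most $\exp(B(2b/(\rho t))^p)$ balls of radius $t/2$.
Hence $T\xi$ falls in the union of as many balls of radius $t$ with probability at least $3/4$.
Lemma~\ref{lem:smallball} gives
\[
 \tfrac34\le\exp\big(B(2b/(\rho t))^p-2k\big).
\]
Since $k\ge1$, it follows that
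\[
 \frac{D}{4j^2\lambda}\le k\le B\Big(\frac{2b}{\rho t}\Big)^p\le C_pB\Big(\frac{j^2}{\sqrt\lambda}\Big)^{p'}D^{-p/2}.
\]
Thus $D^{1+p/2}\le C_pB\,j^{2+2p'}2^{-j(1-p'/2)}$.
The factor depending on $j$ is bounded because $p'<2$.
\end{proof}

We now choose the density at a single scale.

\begin{lemma}\label{lem:onestep}
Let $\cX=\{1,\dots,m\}$ with all masses $\mu_i>0$, and let $0<p<2$.
Let $K_0\subset\RR^m$ be compact, convex and symmetric, with $\ln N(t,K_0,\|\cdot\|_1)\le8At^{-p}$ for all $t>0$.
For every density $w^0$ and every $r>0$, there is a density $w\ge w^0/2$ with the following property.
Any subset of $\{f\in K_0:\|f\|_{2,w}\le3r\}$ whose points are more than $r$ apart in $\|\cdot\|_{2,w}$ has at most $\exp(C_pAr^{-p})$ elements.
\end{lemma}
\begin{proof}
Assume $K_0\ne\{0\}$, so that $A>0$.
Put $d:=Ar^{-p}$ and $\tau:=r/\sqrt d$.
For a density $w$, let $K_w$ be the image of $K_0$ under the map
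\[
 f\mapsto u,\qquad u_i:=\sqrt{\mu_i/w_i}\,f_i/\tau.
\]
With $\omega_i:=\mu_iw_i$, we have $|u|=\|f\|_{2,w}/\tau$ and $\|u\|=\|f\|_1/\tau$.

Let $T(w)$ and $D(w)$ be the quantities associated with $K_w$.
They are continuous in $w$: the set $K_w$ is continuous in the Hausdorff metric, so the projections converge pointwise, and $|\Pi(\xi)|\le|\xi|$ permits dominated convergence.
By Lemma~\ref{lem:basic}, the map
\[
 \Phi(w)_i:=\frac{w^0_i}{2}+\frac{T(w)_{ii}}{2\mu_iD(w)}
\]
sends the compact convex set of densities $w\ge w^0/2$ continuously into itself.
Brouwer's theorem gives a fixed point $w$, at which $T_{ii}\le2D\omega_i$ for all $i$.

Lemma~\ref{lem:df} applies with $B=8A\tau^{-p}=8d^{1+p/2}$ and yields $D\le C_pd$.
A subset as in the statement, of cardinality $M$, maps to a $\sqrt d$-separated subset of $\{u\in K_w:|u|\le3\sqrt d\}$.
Sudakov's inequality states that an $\eta$-separated set $S\subset\RR^m$ satisfies $\eta\sqrt{\ln|S|}\le C\EE\sup_{u\in S}\langle u,\xi\rangle$ for a numerical constant $C$.
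Together with Lemma~\ref{lem:basic}, it gives $\sqrt{d\ln M}\le C(D+9d/2)\le C_pd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
If $\eps\ge1$, take $w\equiv1$.
Otherwise, put $\delta:=\eps/8$.

\emph{Reduction to a finite input space.}
Take a finite $\delta^2/4$-net of $\cF$ in $L_1$.
Partition $\cX$ into finitely many sets on which each member of the net oscillates by at most $\delta^2/2$, and discard the null sets.
Let $\bar f$ be the conditional expectation of $f$ given this partition.
Conditional expectation contracts $L_1$, so
\[
 \|f-\bar f\|_2^2\le\|f-\bar f\|_1\le\delta^2\qquad\text{for all }f\in\cF.
\]
The closure $\bar\cF$ of $\{\bar f:f\in\cF\}$ is a compact convex subset of some $[0,1]^m$, and its $L_1$ entropy at scale $t$ is at most $At^{-p}$.
Therefore $K_0:=\bar\cF-\bar\cF$ has entropy at most $2A(t/2)^{-p}\le8At^{-p}$.

\emph{Induction on the scale.}
Let $r_j:=2^{-j}$, $w^{(0)}\equiv1$ and $N_0:=1$.
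Suppose that $\bar\cF$ is covered by $N_j$ balls of radius $r_j$ in $\|\cdot\|_{2,w^{(j)}}$ with centers in $\bar\cF$, which is true for $j=0$.
Let $w^{(j+1)}\ge w^{(j)}/2$ be given by Lemma~\ref{lem:onestep} with $r=r_{j+1}$.
The part of $\bar\cF$ in each ball, translated by its center, lies in $K_0$ and has $\|\cdot\|_{2,w^{(j+1)}}$-norm at most $\sqrt2r_j\le3r_{j+1}$.
A maximal $r_{j+1}$-separated subset of this part covers it.
We thus obtain a cover at the next scale with
\[
 \ln N_{j+1}\le\ln N_j+C_pAr_{j+1}^{-p}.
\]
Stop at the first $J$ with $r_J\le\delta$.
Summing the geometric series gives $\ln N_J\le C_pA\eps^{-p}$.

Finally, let $w:=(1+w^{(J)})/2$.
Then $\|\cdot\|_{2,w}\le\sqrt2\min\{\|\cdot\|_2,\|\cdot\|_{2,w^{(J)}}\}$, so $\cF$ is covered by $N_J$ balls of radius $2\sqrt2\delta$ in $\|\cdot\|_{2,w}$.
Moving the centers into $\cF$ at most doubles the radius, and $4\sqrt2\delta<\eps$.
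\end{proof}

\section{Proof of Theorem~\ref{thm:free}}

\begin{proof}
By Theorem~\ref{thm:unknown}, it suffices to show that $\Rk(v)\gtrsim\eps:=\eps_n(v)$.
Put $d:=\eps^{-p}=n\eps^2/v$.
Let $w$ be the density from Theorem~\ref{thm:density}, and take $s:=vw$.
In both cases below we apply Lemma~\ref{lem:fano} with $\cP=\cP(s)$ and $\eta=\eps$, and we let $Q=P_h$ for an arbitrary member $h$ of the cell.

\emph{Case $\cY=\RR$.}
Under $P_g$, let $y\mid x\sim\mathcal N(g_x,vw_x)$.
The cells are the balls of a minimal $\eps$-cover in $\|\cdot\|_{2,w}$, and there are $e^{O(d)}$ of them.
Within a cell, $n\KL(P_g\|P_h)=n\|g-h\|_{2,w}^2/(2v)\le2d$.

\emph{Case $\cY=[0,1]$.}
Under $P_g$, let $y$ be the average of $m_x:=\lceil1/(4vw_x)\rceil$ independent $\mathrm{Bernoulli}(g_x)$ variables.
Then $\sigma_x^2\le1/(4m_x)\le s_x$.
Bounding the Bernoulli divergence by the $\chi^2$ divergence,
\begin{align*}
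 \KL(P_g\|P_h)&\le\tfrac{16}{3}\EE_x[m_x(g_x-h_x)^2]\tag{$h_x(1-h_x)\ge\frac3{16}$}\\
 &\le\tfrac{16}{3}\Big(\frac{\|g-h\|_{2,w}^2}{4v}+\|g-h\|_2^2\Big).\tag{$m_x\le\frac1{4vw_x}+1$}
\end{align*}
As cells, intersect the balls of the previous cover with the balls of a minimal $(\eps/\sqrt v)$-cover in $L_2$.
Within a cell, $n\KL(P_g\|P_h)\lesssim n\eps^2/v=d$.
The logarithm of the number of cells is $O(d+(n/d)^{q/2})$.
Since $d=(n/v)^{p/(2+p)}$, the assumed upper limit on $v$ is equivalent to $(n/d)^{q/2}\le d$.

In both cases, Lemma~\ref{lem:fano} gives $R_n(\cP(s))\gtrsim\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:notfree}}

Put $\alpha:=1/p$.
Fix $\beta,\gamma>0$ such that
\begin{equation}\label{eq:params}
 (1+\alpha)(2\beta+4\gamma)\le\min\{\alpha,1\},\qquad\text{and}\qquad\gamma=(p-2)\beta/4\ \text{ if }p>2.
\end{equation}
For each \emph{level} $d\in\{1,2,4,8,\dots\}$, take an index set $J_d$ of size $2^d$, and put $M_d:=d^{2\beta+2\gamma}\le d$.
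The input $x$ consists of independent coordinates $r_j,\zeta_j$ for $j\in\bigcup_dJ_d$.
Here $r_j$ is a uniform sign, and $\zeta_j\in\{0,\pm1\}$ is symmetric with $\PP(\zeta_j\ne0)=1/M_d$ for $j\in J_d$.
Define the tag $\tau_j$ and the feature $\phi_j$ by
\[
 \tau_j:=d^{-\alpha+\beta+2\gamma}\zeta_j,\qquad\phi_j:=d^{-\alpha}r_j+\tau_j\qquad(j\in J_d).
\]
Then $\|\tau_j\|_1=d^{-\alpha-\beta}$, $\|\tau_j\|_2=d^{-\alpha+\gamma}$ and $|\phi_j|\le2$.
With $f_\theta:=\frac12+\frac18\sum_j\theta_j\phi_j$, our classes are
\[
 \cF_0:=\{f_\theta:\theta\text{ is a coordinate vector}\},\qquad\cF_1:=\Big\{f_\theta:\sum_j|\theta_j|\le1\Big\}.
\]
We use $\cF_0$ for any $p>0$, and the convex class $\cF_1$ for $p>2$.
Integrating against $r_j$ shows that
\begin{equation}\label{eq:coef}
 \|f_\theta-f_{\theta'}\|_1\ge\tfrac18d^{-\alpha}|\theta_j-\theta'_j|\qquad(j\in J_d).
\end{equation}

\begin{lemma}\label{lem:entropy}
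Both classes have entropy exponent $p$.
\end{lemma}
\begin{proof}
By \eqref{eq:coef}, level $d$ supplies $2^d$ functions that are $d^{-\alpha}/8$ apart, which gives the lower bound.
For $\cF_0$, the functions at levels $d>\eps^{-p}$ lie in a single ball of radius $O(\eps)$, and at most $2^{1+\eps^{-p}}$ others remain.

For $\cF_1$ we use Maurey's sampling bound: the symmetric convex hull of $2^d$ functions of $L_2$ norm at most $b$ has $L_2$ entropy $O(db^2/\eta^2)$ at scale $\eta$.
We cover the sums $\sum_j\theta_j\tau_j$ first.
The levels above $d_0:=\eps^{-1/(\alpha+\beta)}$ contribute at most $\eps$ in $L_1$.
Cover each level $d\le d_0$ at scale $\eps(d/d_0)^{(1-2\alpha)/4}$.
Since $\alpha<\frac12$, the errors sum to $O(\eps)$, and the entropies sum to at most a constant times
\[
 \sum_{d\le d_0}\frac{d^{1-2\alpha+2\gamma}}{\eps^2}\Big(\frac{d_0}d\Big)^{(1-2\alpha)/2}
 \lesssim d_0^{1+2\beta+2\gamma}\le d_0^{1+p\beta}=\eps^{-p},
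\]
where the sum runs over levels and we used $2\gamma\le(p-2)\beta$.
The same calculation with $\beta=\gamma=0$ covers the sums of the terms $\theta_jd^{-\alpha}r_j$.
\end{proof}

Fix $v\in[v_n,1]$ and a known profile $s$ with $\EE_xs_x\le v$, and write $f^*=f_{\theta^*}$.
Put
\[
 \eps:=\eps_n(v),\qquad d_*:=\eps^{-p},\qquad\bar d:=d_*^{1+\alpha/2}.
\]
Then $v/n=d_*^{-1-2\alpha}$ and $n^{p/(2+p)}\le d_*\le n^{p/(1+p)}$.
In particular, $\bar d\le n^{(p+1/2)/(p+1)}$.

\begin{lemma}\label{lem:tags}
For either class, there are a constant $C$ and estimates $\hat\theta_j$ such that, with probability at least $2/3$, all $d\le\bar d$ and $j\in J_d$ satisfy
\[
 |\hat\theta_j-\theta^*_j|\le\rho_d:=C\sqrt{\ln n}\,(d/d_*)^{1/2+\alpha}d^{-\gamma}.
\]
\end{lemma}
\begin{proof}
Compute $\tilde f=f_{\tilde\theta}$ from the first half of the sample by Lemma~\ref{lem:upper}.
Condition on this half, and assume that $\Delta:=f^*-\tilde f$ satisfies $\|\Delta\|_1\lesssim\eps$.
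Let $u:=\theta^*-\tilde\theta$ and $\bar s:=s\mathbf 1\{s\le n^2v\}$.
For $j\in J_d$ with $d\le\bar d$, define
\[
 Z_j:=(y-\tilde f_x)\,\zeta_j\,\mathbf 1\{s_x\le n^2v\}.
\]

\emph{Mean and variance.}
We have $\EE[\Delta\zeta_j]=\frac18u_jd^{-\alpha-\beta}$ and $\mu(s>n^2v)\le n^{-2}$.
Hence
\begin{equation}\label{eq:bias}
 \big|\EE Z_j-\tfrac18u_jd^{-\alpha-\beta}\big|\le n^{-2}\le\sqrt{v/n}.
\end{equation}
Also, $\EE Z_j^2\le\EE[\bar s\zeta_j^2]+\EE[\Delta^2\zeta_j^2]$.
The function $\Delta-\frac18u_j\tau_j$ is centered and independent of $\zeta_j$, so
\begin{align*}
 \EE[\Delta^2\zeta_j^2]&\le\|\Delta\|_2^2/M_d+u_j^2d^{-2\alpha+2\gamma}\\
 &\lesssim\eps/M_d+\eps^2d^{2\gamma}\tag{$\|\Delta\|_2^2\le\|\Delta\|_1$ and \eqref{eq:coef}}\\
 &\lesssim v/M_d.\tag{$\eps\le v$, and $\eps\bar d^{\,2\beta+4\gamma}\le1$ by \eqref{eq:params}}
\end{align*}

\emph{Few tags are obscured.}
Call such an index $j$ \emph{obscured} if $\EE[\bar s\zeta_j^2]>2v/M_d$.
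The learner can check this condition because it knows $s$.
The functions $\chi_j:=\zeta_j^2-1/M_d$ are orthogonal, with $\|\chi_j\|_2^2\le1/M_d$.
An obscured index has $\EE[\bar s\chi_j]>v/M_d$, so the squared coefficient of $\bar s$ along $\chi_j/\|\chi_j\|_2$ exceeds $v^2/M_d\ge v^2/n$.
Since $\|\bar s\|_2^2\le n^2v^2$, Bessel's inequality allows at most $n^3$ obscured indices.

\emph{Estimation.}
Let $\hat m_j$ be the median-of-means estimate of $\EE Z_j$ on the second half of the sample.
For obscured $j$, we have $\EE Z_j^2\lesssim v$ and we use the level $L=5\ln n$.
For the other $j$, we have $\EE Z_j^2\lesssim v/M_d$ and we use $L=d+2\ln n$.
The total failure probability is at most $n^{-2}+n^{-2}\sum_d(2/e)^d\le4n^{-2}$.
Because $d/M_d\ge1$, in both cases
\[
 |\hat m_j-\EE Z_j|\lesssim\sqrt{\frac vn\cdot\frac d{M_d}\ln n}.
\]
Put $\hat\theta_j:=\tilde\theta_j+8d^{\alpha+\beta}\hat m_j$.
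The claim follows from \eqref{eq:bias} and $v/n=d_*^{-1-2\alpha}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:notfree}]
Output any $f_\theta$ in the class with $|\theta_j-\hat\theta_j|\le\rho_d$ for all $j\in J_d$ and $d\le\bar d$, or an arbitrary function if there is none.
On the event of Lemma~\ref{lem:tags}, such a $\theta$ exists.
Then $z:=\theta-\theta^*$ satisfies $\sum_j|z_j|\le2$, and $|z_j|\le2\rho_d$ on those levels.

\emph{The class $\cF_0$.}
Let $\kappa:=\min\{\alpha/2,\gamma/(1+2\alpha)\}$.
The quantity $\rho_d$ increases with $d$, so for $d\le d_*^{1+\kappa}$ we have $\rho_d\le C\sqrt{\ln n}\,d_*^{-\gamma/2}<\frac12$.
As $z$ has integer entries, it vanishes on these levels.
Since $\|\phi_j\|_1\le2d^{-\alpha}$, the error is $O(d_*^{-\alpha(1+\kappa)})=O(\eps^{1+\kappa})$.

\emph{The class $\cF_1$.}
The levels above $\bar d$ contribute $O(\bar d^{-\alpha})=O(\eps^{1+\alpha/2})$ to the error.
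At a level $d\le\bar d$ we have $\sum_{j\in J_d}z_j^2\le4\rho_d$.
We bound the signs and the tags separately, each by the triangle inequality in $L_1$ or by orthogonality in $L_2$.
The contribution $e_d$ of level $d$ then satisfies
\begin{equation}\label{eq:level}
 e_d\lesssim\min\{d^{-\alpha},d^{-\alpha}\sqrt{\rho_d}\}+\min\{d^{-\alpha-\beta},d^{-\alpha+\gamma}\sqrt{\rho_d}\}.
\end{equation}

Suppose first that $d\ge\sqrt{d_*}$.
Put $\vartheta:=4/(p+2)<1$, so that $\beta(1-\vartheta)=\gamma\vartheta$ and $(\frac12+\alpha)\vartheta/2=\alpha$.
Applying $\min\{X,Y\}\le X^{1-\vartheta}Y^\vartheta$ to both terms of \eqref{eq:level} gives
\[
 e_d\lesssim d^{-\alpha}\rho_d^{\vartheta/2}\lesssim\eps\,d^{-\gamma\vartheta/2}\ln n\le\eps\,d_*^{-\gamma\vartheta/4}\ln n.
\]
Suppose next that $d<\sqrt{d_*}$.
By \eqref{eq:params} we have $\beta\le\alpha/2$, and hence $\gamma\le(1-2\alpha)/8$.
Therefore
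\[
 e_d\lesssim d^{-\alpha+\gamma}\sqrt{\rho_d}\lesssim\eps\,(d/d_*)^{(1-2\alpha)/4}d^{\gamma/2}\ln n\le\eps\,d_*^{-(1-2\alpha)/16}\ln n.
\]
There are $O(\ln n)$ levels up to $\bar d$, and $d_*=\eps^{-p}\ge n^{p/(2+p)}$.
The total error is thus $O(\eps^{1+\kappa})$ for some $\kappa>0$.

All constants are independent of $s$, so $\Rk(v)\lesssim\eps_n(v)^{1+\kappa}$ for both classes.
The last claim of the theorem follows from Lemma~\ref{lem:entropy} and Theorem~\ref{thm:unknown}.
For $\cY=[0,1]$, we use $\Ru(v)\ge\Ru(v_n)\gtrsim v_n/\ln n$ and take $\kappa'$ sufficiently small.
\end{proof}

\section{Two Examples}

\begin{example}[The change of density fails at $p=2$]\label{ex:bv}\normalfont
Let $\mu$ be uniform on the unit square, and let $\cF$ consist of the $[0,1]$-valued functions of total variation at most $4$.
This class is convex and satisfies $H_1(\eps)\lesssim\eps^{-2}$ \citep{dutta18covering}.

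Let $w$ be any density, so that $\mu(w\le2)\ge\frac12$.
Divide the unit square into grid squares of side $h$.
At least a third of them meet $\{w\le2\}$ in at least a quarter of their area.
The indicator of any union of $1/h$ such squares belongs to $\cF$.
A greedy selection yields $\exp(\Omega(h^{-1}\ln(1/h)))$ unions, any two of which differ in at least $1/(2h)$ squares.
Their indicators are at least $\sqrt h/4$ apart in $\|\cdot\|_{2,w}$.
Hence $\ln N(\eps,\cF,\|\cdot\|_{2,w})\gtrsim\eps^{-2}\ln(1/\eps)$ for small $\eps$, uniformly in $w$.
\end{example}

\begin{example}[The hard noise must be heteroscedastic]\label{ex:cube}\normalfont
Let $p<1$, $\cX=\{1,2,\dots\}$ and $\mu_k\propto k^{-1-1/p}$, and let $\cF$ consist of all functions into $[\frac14,\frac34]$.
With $k_0:=\lceil\eps^{-p}\rceil$, rounding each coordinate $k\le k_0$ to a grid of mesh $(k/k_0)^{1+1/p}$ gives an $O(\eps)$-net of size $e^{O(k_0)}$.
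A Varshamov--Gilbert code on the coordinates in $(k_0,2k_0]$ gives the matching packing.
Thus $\cF$ has entropy exponent $p$, and Theorem~\ref{thm:free} gives the rate $n^{-1/(2+p)}$ for $\cY=\RR$ and $v=1$.

Suppose instead that $\sigma_x^2\le1$ at every input, which is automatic when $\cY=[0,1]$.
Average the labels at each input, and predict $\frac12$ at unseen inputs.
Since $\sum_k\sqrt{\mu_k}<\infty$, the expected error is at most
\[
 \sum_k\Big(\sqrt{2\mu_k/n}+\mu_ke^{-n\mu_k}\Big)\lesssim n^{-1/2}+n^{-1/(1+p)}\lesssim n^{-1/2}.
\]
\end{example}

\end{document}
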